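\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\newtheorem{df}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\minrank}{\mathsf{minrank}}
\newcommand{\mat}{\mathsf{Mat}}

\begin{document}

\title{The minimum rank of the sign pattern matrix\\ of a pseudoline arrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the covector matrix of every arrangement of $n$ pseudolines has minimum rank $O((n\log n)^{1/3})$. A uniform arrangement is known to be stretchable exactly when the sign pattern matrix of its regions has minimum rank at most $3$, so our theorem bounds how far from stretchable an arrangement can be. The best bound previously available for the regions was $O(\sqrt n)$, by an argument of Alon, Moran and Yehudayoff.

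The exponent $1/3$ is optimal: a counting argument gives uniform arrangements of minimum rank $\Omega(n^{1/3})$. For the support rank of the covector matrix, we show that the worst case is $\Theta(n^{1/3})$.
\end{abstract}

\section{Introduction}

This paper is about the number of dimensions that it takes to straighten a pseudoline arrangement. Most arrangements of many pseudolines cannot be drawn with straight lines in the plane. Every one of them can, however, be cut out by hyperplanes on a surface in a space of high enough dimension. Our main result is that $O((n\log n)^{1/3})$ dimensions suffice for $n$ pseudolines. We also show that $\Omega(n^{1/3})$ dimensions are sometimes necessary.

The question is best phrased in terms of matrices. A \emph{sign pattern matrix} has entries in $\{+,-\}$, and a \emph{generalized} sign pattern matrix may also have zeros. For such a matrix $S$, we write $\minrank(S)$ for the least rank of a real matrix $A$ with $\sgn(A)=S$. When $S$ has no zeros, this is also called the sign rank.

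Given an arrangement $\cP$ of $n$ pseudolines, each point of the plane has a \emph{covector} in $\{+,-,0\}^n$, which records whether the point is above, below or on each pseudoline. Let $\cL(\cP)$ be the set of these covectors, and let $\cC_2(\cP)$ be the set of those without zeros, one for each region. For a set $\cL$ of sign vectors, $\mat(\cL)$ is the matrix that has them as rows. An arrangement is \emph{uniform} if no point is on three pseudolines. Logarithms are to base $2$, and $n\ge2$ throughout.

Bhangale and Kopparty~\cite{BK15}, whose notation we use, proved that a uniform arrangement $\cP$ is stretchable if and only if $\minrank(\mat(\cC_2(\cP)))\le3$. They deduced that the minimum rank is $\mathsf{NP}$ hard to compute. The connection with stretchability had been found earlier by Basri et al.~\cite{BFG09}. These results leave open what happens on the other side of the threshold:
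\begin{center}
\emph{If $\cP$ is not stretchable, how large can the minimum rank be?}
\end{center}
We have not seen this question in the literature. The following results come closest to it.

\begin{enumerate}
\item Alon, Frankl and R\"odl~\cite{AFR85} used univariate polynomials to show that a sign pattern matrix with at most $c$ sign changes in each row has minimum rank at most $c+1$. Alon, Moran and Yehudayoff~\cite{AMY17} combined this with spanning paths of low crossing number~\cite{CW89}, and proved that $N\times N$ matrices of VC dimension $2$ have minimum rank $O(\sqrt N)$. Their argument gives $\minrank(\mat(\cC_2(\cP)))=O(\sqrt n)$. To our knowledge, no better bound was known.

\item The regions of a uniform arrangement form a maximum class of VC dimension $2$; see G\"artner and Welzl~\cite{GW94}. Some maximum classes of VC dimension $2$ on $n$ coordinates have minimum rank $\Omega(\sqrt n/\log n)$~\cite{AMY17}. That paper interprets the bound as the cost of straightening a piecewise linear representation of the class.

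\item Hatami, Hatami, Pires, Tao and Zhao~\cite{HHP22} obtained $n\times n$ matrices with large monochromatic rectangles and minimum rank $\Omega(n^{1/3}/\log n)$, by choosing signs freely on the incidences of an extremal point-line configuration. Fox, Pach and Suk~\cite{FPS24} bent the lines of such a configuration around its points to produce $2^{\Omega(n^{4/3})}$ intersection graphs of pseudo-segments.

\item Lienkaemper~\cite{Lie23} studied the least rank of an oriented matroid whose topes include the rows of a given matrix, as a combinatorial relaxation of the minimum rank. Zhang~\cite{Zha26} showed that this relaxation equals $4$ for the Hadamard matrix of order $8$, whose minimum rank is $5$. Our question asks for the largest possible gap when the relaxation equals $3$.

\item One can also measure the failure of stretchability without leaving the plane. For example, Eppstein, van Garderen, Speckmann and Ueckerdt~\cite{EGSU16} found arrangements in which some pseudoline needs $\Omega(n)$ pieces in any smooth drawing by circular arcs.
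\end{enumerate}

\subsection{Results}

Our main theorem applies to all arrangements, uniform or not, and to all of their covectors.

\begin{theorem}\label{thm:upper}
Every arrangement $\cP$ of $n$ pseudolines satisfies
\[
\minrank(\mat(\cL(\cP)))=O\big((n\log n)^{1/3}\big).
\]
\end{theorem}

Since the zeros are realized exactly, the theorem has the following geometric form.

\begin{cor}\label{cor:surface}
Let $\ell_1,\dots,\ell_n$ be a pseudoline arrangement in $\R^2$. For some $d=O((n\log n)^{1/3})$, there are a topological embedding $\Phi:\R^2\to\R^d$ and linear forms $H_1,\dots,H_n$ on $\R^d$ such that $H_j\circ\Phi$ is zero on $\ell_j$, positive on one side of $\ell_j$, and negative on the other.
\end{cor}

The exponent $1/3$ cannot be lowered, even if we consider only the regions of uniform arrangements.

\begin{theorem}\label{thm:lower}
For every $n\ge2$, there is a uniform arrangement $\cP$ of $n$ pseudolines with
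\[
\minrank(\mat(\cC_2(\cP)))>\lfloor n^{1/3}\rfloor/24.
\]
\end{theorem}

These two bounds differ by a factor of order $(\log n)^{1/3}$, which we have not been able to remove. There is no such gap if only the positions of the zeros are prescribed. The \emph{support rank} of a generalized sign pattern matrix is the least rank of a real matrix whose zeros are in exactly the same positions.

\begin{theorem}\label{thm:support}
The maximum support rank of $\mat(\cL(\cP))$, over all arrangements $\cP$ of $n$ pseudolines, is $\Theta(n^{1/3})$.
\end{theorem}

We add three comments.
\begin{enumerate}
\item By the topological representation theorem~\cite{FL78}, Theorem~\ref{thm:upper} applies to every matrix with $n$ columns whose rows are covectors of an oriented matroid of rank $3$. By item 2 above, the bound fails for general maximum classes of VC dimension $2$.

\item Suppose that Alice holds a region of a fixed arrangement, Bob holds a pseudoline, and they must decide on which side of the pseudoline the region lies. Unbounded-error communication complexity is within an additive constant of the logarithm of the minimum rank~\cite{PS86}. So for the worst arrangement, this problem costs $\frac13\log n+O(\log\log n)$ bits.

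\item The main contribution is Theorem~\ref{thm:upper}. The other two theorems adapt known arguments. In particular, Theorem~\ref{thm:lower} combines the constructions of~\cite{HHP22,FPS24} with the counting method of~\cite{AFR85}.
\end{enumerate}

\subsection{Proof outline}

Think of the pseudolines as graphs of functions $f_1,\dots,f_n$. The entry of a point $p=(x,y)$ in column $j$ is then the sign of $y-f_j(x)$. We will replace $y$ and $f_j(x)$ by entries of two matrices of low rank.

Divide the pseudolines into about $n/k$ classes of size $k$. We construct a matrix $V$ of rank $O(k\log n)$ such that, within each class, the numbers $V_{x,j}$ are ordered in the same way as the numbers $f_j(x)$. This is possible because a pseudoline meets the other members of its class only $k-1$ times. At each level of a binary subdivision of the $x$-axis, its column of $V$ therefore has to be controlled on only $O(k)$ intervals, and polynomial interpolation does this.

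For a point $p$ and a class $J$, there is now a threshold $u(p,J)$ such that $u(p,J)-V_{x,j}$ has the correct sign for all $j\in J$. The matrix of thresholds has one distinct column for each class. At this stage the rank is $O(n/k+k\log n)$, which is no better than $\sqrt n$.

The gain comes from choosing the classes well. We arrange that each point, with a few exceptions, is strictly above or strictly below an entire class for all but $O(\sqrt{n/k})$ classes. For such a class, any sufficiently large threshold of the correct sign will do. After a suitable numbering of the classes, the thresholds of a point can then be taken to be values of a single polynomial of degree $O(\sqrt{n/k})$. The rank becomes
\[
O\big(\sqrt{n/k}+k\log n\big),
\]
and we take $k$ to be about $(n/\log^2n)^{1/3}$.

For Theorem~\ref{thm:lower}, we start with $O(n)$ points and at most $n$ lines having $\Omega(n^{4/3})$ incidences. Each incidence can be independently perturbed to either sign without destroying the pseudoline property. Matrices of small rank have too few parameters to produce all of these patterns. Theorem~\ref{thm:support} uses the same construction together with the Szemer\'edi--Trotter theorem for pseudolines.

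\section{The upper bound}

\subsection{Preliminaries}

We work with the following standard model.

\begin{df}
{\bf Pseudoline arrangement:} An arrangement of $n$ pseudolines consists of the graphs of continuous functions $f_1,\dots,f_n:\R\to\R$ such that, for $i\neq j$, the function $f_i-f_j$ has exactly one zero and changes sign there. The covector of a point $p=(x,y)$ is the vector $s_p$ given by $s_p(j)=\sgn(y-f_j(x))$.
\end{df}

Every arrangement in the projective plane is equivalent to one of this form, with all crossings in $\R^2$; see~\cite{Goo80} and \cite[Chapter 6]{BLS99}. Up to reorientation, the covectors of its oriented matroid are the vectors $\pm s_p$ and the zero vector. Negating columns, adding negated copies of rows, and adding a zero row do not affect the minimum rank. Hence nothing is lost by using this model.

Fix an arrangement $\cP$, numbered so that $f_1>\dots>f_n$ near $-\infty$. It has at most $\binom n2$ vertices, $n^2$ edges and $1+\binom{n+1}2$ regions, so
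\[
|\cL(\cP)|\le 2n^2+1\qquad\text{and}\qquad|\cC_2(\cP)|\le n^2.
\]
The elements of $\cC_2(\cP)$ are called \emph{topes}. A tope \emph{splits} a set $J\subseteq[n]$ if it takes both signs on $J$.

\begin{obs}\label{obs:once}
Let $s,s'$ be topes, and list the coordinates on which they differ in increasing order. Along this list, $s$ changes sign at most once.
\end{obs}
\begin{proof}
The claim is symmetric in $s$ and $s'$. So we may assume that they are the covectors of $(x,y)$ and $(x',y')$ with $x\le x'$. Suppose that $i<j$ are in the list, with $s(i)=+$ and $s(j)=-$. Then $f_i(x)<y<f_j(x)$ and $f_j(x')<y'<f_i(x')$. Thus $f_j-f_i$ is negative near $-\infty$, positive at $x$, and negative at $x'$. This is impossible.
\end{proof}

The next lemma is a combinatorial form of the duality between points and pseudolines~\cite{Goo80,AS05}.

\begin{lemma}\label{lem:dual}
There are linear orders $\pi_0,\dots,\pi_T$ of $\cC_2(\cP)$ and times $\tau_1,\dots,\tau_n\in\{0,\dots,T\}$ such that:
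\begin{enumerate}
\item consecutive orders differ by an exchange of two adjacent elements;
\item no pair of topes is exchanged more than once;
\item in $\pi_{\tau_j}$, the topes with $s(j)=-$ precede the topes with $s(j)=+$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\prec_j$ be the lexicographic order, with $-$ before $+$, that reads the coordinates in the sequence $j,j-1,\dots,1,j+1,\dots,n$. It has property 3.

Let $D$ be the set of coordinates on which two distinct topes differ. Their order under $\prec_j$ is decided by the largest element of $D$ that is at most $j$, or by $\min D$ if there is no such element. This coordinate is a nondecreasing function of $j$. By Observation~\ref{obs:once}, the two topes change their relative order at most once along $\prec_1,\dots,\prec_n$.

Now pass from each $\prec_j$ to $\prec_{j+1}$ by adjacent exchanges, exchanging once each pair on which these two orders disagree.
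\end{proof}

\subsection{Choosing the classes}

In this subsection we find classes that are rarely split. The three lemmas are versions of standard tools from range searching. The first uses random sampling~\cite{CS89} with backwards analysis~\cite{Sei93}. The second follows Matou\v sek's partition theorem~\cite{Mat92}, and the third follows the spanning paths of Chazelle and Welzl~\cite{CW89}. We prove them in the form that we need.

\begin{lemma}\label{lem:oneclass}
Let $\mu$ be a probability distribution on $\cC_2(\cP)$, let $L\subseteq[n]$, and let $1\le k\le|L|$. There is a set $J\subseteq L$ of size $k$ such that
\[
\Pr_{s\sim\mu}[s\text{ splits }J]\le16\sqrt{k/|L|}.
\]
\end{lemma}
\begin{proof}
Put $r=\lfloor\frac12\sqrt{|L|/k}\rfloor$. If $r=0$ the claimed bound exceeds $1$, so assume $r\ge1$.

Take the orders of Lemma~\ref{lem:dual}. Add to each of them a new first element $\bot$ and a new last element $\top$, with $\bot(j)=-$ and $\top(j)=+$ for all $j$. For a set $R$ of topes, a \emph{trapezoid} of $R$ is a triple $(\alpha,\beta,I)$ of the following kind: $\alpha,\beta\in R\cup\{\bot,\top\}$, and $I$ is a maximal nonempty interval of times during which $\beta$ is the immediate successor of $\alpha$ within $R\cup\{\bot,\top\}$.

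There are $|R|+1$ trapezoids present at time $0$, and three new ones begin at each exchange of two elements of $R$. So if $|R|\le r$, the number of trapezoids is at most $r+1+3\binom r2\le2r^2$.

For each $j\in[n]$, there is a unique trapezoid $(\alpha,\beta,I)$ of $R$ with $\tau_j\in I$, $\alpha(j)=-$ and $\beta(j)=+$. Call it $\Delta_R(j)$. Say that a tope \emph{cuts} $(\alpha,\beta,I)$ if it is strictly between $\alpha$ and $\beta$ at some time in $I$. We need three facts.

\begin{enumerate}
\item[(i)] \emph{If $\Delta_R(i)=\Delta_R(j)$ and $s(i)\ne s(j)$, then $s$ cuts this trapezoid.}
Let the trapezoid be $(\alpha,\beta,I)$, and say $s(i)=+$ and $s(j)=-$. Then $s\ne\alpha,\beta$. If $s$ does not cut the trapezoid, then it follows both $\alpha$ and $\beta$ at time $\tau_i$, and it precedes both at time $\tau_j$. A single exchange cannot move $s$ past two elements. So $s$ is between them at some intermediate time, a contradiction.

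\item[(ii)] \emph{If $s$ cuts $\Delta_R(j)$, then $\Delta_{R\cup\{s\}}(j)\ne\Delta_R(j)$.}
Indeed, $\Delta_R(j)$ is then not a trapezoid of $R\cup\{s\}$.

\item[(iii)] \emph{At most four elements $s\in R$ satisfy $\Delta_{R\setminus\{s\}}(j)\ne\Delta_R(j)$.}
Let $\Delta_R(j)=(\alpha,\beta,I)$. At the time just after $I$, if there is one, either $\beta$ precedes $\alpha$ or some $\gamma\in R$ lies between them. The same holds just before $I$, with some $\gamma'\in R$. If we delete an element other than $\alpha,\beta,\gamma,\gamma'$, then $(\alpha,\beta,I)$ is still a trapezoid, and it is still the one assigned to $j$.
\end{enumerate}

Fix $j$, and draw $r+1$ independent samples from $\mu$. Omitting a repeated sample does not change the sampled set. So by (iii), there are at most four samples whose omission changes the trapezoid of $j$. By symmetry, the last sample is one of them with probability at most $4/(r+1)$. Let $R$ be the set of the first $r$ samples. Then (ii) gives
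\[
\mathbb E_R\Big[\Pr_{s\sim\mu}[s\text{ cuts }\Delta_R(j)]\Big]\le\frac4{r+1}.
\]

Averaging over $j\in L$ and using Markov's inequality, we can fix $R$ so that, for at least half of the elements $j\in L$, the trapezoid $\Delta_R(j)$ is cut with probability at most $8/(r+1)$. At least $|L|/(4r^2)\ge k$ of these elements have the same trapezoid. Let $J$ consist of $k$ of them. By (i), $J$ is split with probability at most $8/(r+1)\le16\sqrt{k/|L|}$.
\end{proof}

\begin{lemma}\label{lem:partition}
Let $L\subseteq[n]$, let $1\le k\le|L|$, and put $t=\lfloor|L|/k\rfloor$. There are $t$ disjoint subsets of $L$, each of size $k$, such that every tope splits at most $47\sqrt t+2\log n$ of them.
\end{lemma}
\begin{proof}
Give each tope weight $1$, and choose the sets one at a time. In step $a$, at least $(t-a+1)k$ elements of $L$ are unused. Apply Lemma~\ref{lem:oneclass} to these elements, with $\mu$ proportional to the current weights. Then double the weight of every tope that splits the chosen set.

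Step $a$ multiplies the total weight by at most $1+16/\sqrt{t-a+1}$. Since $\sum_{b=1}^tb^{-1/2}\le2\sqrt t$, the final total weight is at most $n^2e^{32\sqrt t}$. A tope that splits $c$ sets has final weight $2^c$. Hence $c\le2\log n+32\sqrt t\,\log e$, and $32\log e<47$.
\end{proof}

\begin{lemma}\label{lem:path}
Every nonempty set $L\subseteq[n]$ has an ordering along which each tope changes sign $O(\sqrt{|L|}+\log^2n)$ times.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:partition} with $k=2$, discard one element from each pair, and repeat until only one element is left. There are $\lceil\log|L|\rceil$ rounds, and round $i=0,1,\dots$ produces at most $|L|/2^i$ pairs. Together, these pairs form a spanning tree on $L$. Summing over the rounds, each tope splits $O(\sqrt{|L|}+\log^2n)$ edges of this tree.

Take a closed walk that traverses each edge twice, and order $L$ by first visit. The number of sign changes of a tope along this order is at most twice the number of edges that it splits.
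\end{proof}

\subsection{Realizing the order within each class}

We now come to the matrix $V$. The point of the next lemma is that its rank bound does not depend on the number of classes.

\begin{lemma}\label{lem:order}
Let $J_1,\dots,J_t\subseteq[n]$ be disjoint classes of size $k$, and let $X\subseteq\R$ be a nonempty set of at most $2^h$ numbers, where $h$ is an integer. There is a real matrix $V$ of rank at most $2k(h+1)$, with rows indexed by $X$ and columns indexed by $J_1\cup\dots\cup J_t$, such that
\[
\sgn(V_{x,i}-V_{x,j})=\sgn(f_i(x)-f_j(x))
\]
for all $x\in X$ and all $i,j$ in the same class.
\end{lemma}
\begin{proof}
We divide $X$ into \emph{blocks} of depths $0,\dots,h$. The only block of depth $0$ is $X$. The children of a block are its left and right halves, which are as equal in size as possible. A singleton block has a copy of itself as its only child. All blocks of depth $h$ are singletons. Write $B_m(x)$ for the block of depth $m$ that contains $x$, and write $\overline B$ for the real interval $[\min B,\max B]$. Different blocks of the same depth have disjoint intervals.

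\medskip\noindent{\bf Bundles.}
Let $B$ be a block and $J$ a class. Form a graph on $J$ in which two distinct elements $i,j$ are adjacent if $f_i$ and $f_j$ agree somewhere on $\overline B$. We call its connected components the \emph{bundles} of $J$ over $B$.

If $i$ and $j$ are in different bundles, then $f_i-f_j$ has a constant nonzero sign on $\overline B$. This sign is unchanged if we replace $i$ by a neighbor $i'$, as we see by evaluating at a point where $f_i=f_{i'}$. The same holds for $j$. So the sign depends only on the two bundles, and the bundles of $J$ are linearly ordered from bottom to top. Let $\rho(B,j)\in\{1,\dots,k\}$ be the position in this order of the bundle that contains $j$.

\medskip\noindent{\bf Interpolation.}
Call a block \emph{active} for $j$ if it has depth $0$, or if the bundle of $j$ over its parent has at least two elements. In the second case, $f_j$ meets another member of its class over the interval of the parent. There are only $k-1$ other members, and $f_j$ meets each of them once. So at each depth, at most $2k$ blocks are active for $j$.

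For each depth $m$ and each $j$, choose a polynomial $Q_{m,j}$ of degree less than $2k$ such that
\[
Q_{m,j}(\min B)=\rho(B,j)\quad\text{for every block $B$ of depth $m$ that is active for $j$.}
\]
For $\varepsilon>0$, define
\[
V^{(m)}_{x,j}=Q_{m,j}(\min B_m(x)),\qquad V=\sum_{m=0}^h\varepsilon^mV^{(m)}.
\]
Every column of $V^{(m)}$ is a linear combination of the $2k$ functions $x\mapsto(\min B_m(x))^b$ with $0\le b<2k$. Hence $V$ has rank at most $2k(h+1)$.

\medskip\noindent{\bf Signs.}
Fix $x\in X$ and distinct $i,j$ in one class. The block $B_0(x)$ is active for both. If $m<h$ and $i,j$ are in the same bundle over $B_m(x)$, then $B_{m+1}(x)$ is also active for both.

Suppose that $f_i(x)=f_j(x)$. Then $i$ and $j$ are in the same bundle over every $B_m(x)$. All these blocks are active for both, so $V^{(m)}_{x,i}=V^{(m)}_{x,j}$ for every $m$. Hence $V_{x,i}=V_{x,j}$.

Suppose instead that $f_i(x)\ne f_j(x)$. Then $i$ and $j$ are in different bundles over $B_h(x)=\{x\}$. Let $m_0$ be the least depth $m$ at which they are in different bundles over $B_m(x)$. The blocks $B_0(x),\dots,B_{m_0}(x)$ are active for both. Thus $V^{(m)}_{x,i}-V^{(m)}_{x,j}$ is zero for $m<m_0$, and it has the sign of $f_i(x)-f_j(x)$ for $m=m_0$. So $V_{x,i}-V_{x,j}$ has the required sign for all sufficiently small $\varepsilon$. There are finitely many triples $(x,i,j)$, so one $\varepsilon$ works for all of them.
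\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume that $n$ is large. Put
\[
k=\big\lceil(n/\log^2n)^{1/3}\big\rceil,\qquad t=\lfloor n/k\rfloor,
\]
so that $2\le k\le n$. Choose one point of the plane for each covector, and index the rows of $\mat(\cL(\cP))$ by these points. Adding a row or a column to a pattern increases its minimum rank by at most $1$. So we may set aside a few rows and columns and account for them at the end.

\medskip\noindent{\bf Step 1: the classes.}
Apply Lemma~\ref{lem:partition} to $[n]$ to get $t$ classes of size $k$. Set aside the fewer than $k$ columns that belong to no class. Pick one representative from each class, and order the representatives as $j_1,\dots,j_t$ by Lemma~\ref{lem:path}. Let $J_a$ be the class of $j_a$.

\medskip\noindent{\bf Step 2: heavy points.}
Call a point $p$ \emph{heavy} if $s_p$ is identically zero on more than $\sqrt t$ classes. Since $k\ge2$, the pseudolines of a class have at most one common point. So there are at most $\sqrt t$ heavy points. Set their rows aside. From now on, $p=(x,y)$ is one of the remaining points.

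\medskip\noindent{\bf Step 3: critical classes.}
Call $a\in[t]$ \emph{critical} for $p$ if $s_p$ is neither identically $+$ nor identically $-$ on $J_a$. Let $K_p$ be the set of critical indices. Let $s_p^+$ and $s_p^-$ be obtained from $s_p$ by replacing all zeros with $+$ and with $-$, respectively. These are the covectors of points slightly above and below $p$, so they are topes.

If $a$ is critical, then either $s_p$ is identically zero on $J_a$, or one of $s_p^+,s_p^-$ splits $J_a$. Therefore
\[
|K_p|\le\sqrt t+2\big(47\sqrt t+2\log n\big).
\]
The sequence $s_p^+(j_1),\dots,s_p^+(j_t)$ has $O(\sqrt t+\log^2n)$ sign changes. Placing a simple root at a half-integer for each sign change, we get a polynomial $F_p$ of that degree with $\sgn(F_p(a))=s_p^+(j_a)$ for all $a\in[t]$. Put
\[
G_p(z)=F_p(z)\prod_{a\in K_p}(z-a)^2.
\]
Then $G_p(a)=0$ if $a$ is critical. If $a$ is not critical, then $G_p(a)$ has the sign that $s_p$ takes on all of $J_a$.

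\medskip\noindent{\bf Step 4: thresholds.}
Let $X$ be the set of $x$-coordinates of the chosen points. Since $|X|\le2n^2+1$, Lemma~\ref{lem:order} gives a matrix $V$ of rank $O(k\log n)$.

For each $a$, the assignment $f_j(x)\mapsto V_{x,j}$, for $j\in J_a$, is a well defined and strictly increasing map on a finite set of reals. Extend it to a strictly increasing function on $\R$, and let $u(p,a)$ be the value of this function at $y$. Then
\begin{equation}\label{eq:threshold}
\sgn\big(u(p,a)-V_{x,j}\big)=s_p(j)\qquad\text{for all }j\in J_a.
\end{equation}
This includes the case $s_p(j)=0$. By interpolation, choose a polynomial $C_p$ of degree at most $|K_p|$ with $C_p(a)=u(p,a)$ for all $a\in K_p$.

\medskip\noindent{\bf Step 5: the matrix.}
Let $\lambda>0$. For $p=(x,y)$ and $j\in J_a$, define
\[
U_{p,j}=C_p(a)+\lambda G_p(a),\qquad A_{p,j}=U_{p,j}-V_{x,j}.
\]
If $a$ is critical for $p$, then $U_{p,j}=u(p,a)$, and $\sgn(A_{p,j})=s_p(j)$ by~\eqref{eq:threshold}. If $a$ is not critical, then $G_p(a)$ is nonzero and has sign $s_p(j)$. So all entries of $A$ have the correct signs once $\lambda$ is large enough.

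Let $D=O(\sqrt t+\log^2n)$ bound the degrees of all the polynomials $C_p$ and $G_p$. Write $a(j)$ for the index of the class that contains $j$. Every row of $U$ is a linear combination of the $D+1$ functions $j\mapsto a(j)^b$ with $0\le b\le D$. Also, every row of $U-A$ is a row of $V$. So $A$ has rank at most $D+1+O(k\log n)$. Restoring the rows and columns that were set aside, we obtain
\[
\minrank(\mat(\cL(\cP)))=O\big(\sqrt{n/k}+\log^2n+k\log n\big)=O\big((n\log n)^{1/3}\big).
\]
This proves the theorem.\qed

\medskip\noindent{\bf Proof of Corollary~\ref{cor:surface}:}
By Theorem~\ref{thm:upper}, there is a subspace $W\subseteq\R^n$ of dimension $O((n\log n)^{1/3})$ that contains, for each $s\in\cL(\cP)$, a vector $w_s$ with $\sgn(w_s)=s$. Identify the signs $\pm$ with $\pm1$. For $p=(x,y)$, define
\[
\phi(p)=\sum_{s\in\cL(\cP)}\Big(\prod_{j:\,s(j)\ne0}\max\big\{0,\ s(j)\,(y-f_j(x))\big\}\Big)\,w_s.
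\]
This is a continuous map from $\R^2$ to $W$. The coefficient of $w_s$ is positive if $s$ agrees with $s_p$ wherever $s$ is nonzero, and it is zero otherwise. In particular, it is positive for $s=s_p$. Hence $\sgn(\phi(p))=s_p$.

The map $\Phi(p)=(\phi(p),p)$ embeds $\R^2$ in $W\times\R^2$. We take $H_j(w,p)$ to be the $j$th coordinate of $w$.\qed

\section{The lower bound}\label{sec:lower}

We use Elekes's extremal example for the Szemer\'edi--Trotter theorem~\cite{Ele02}. Let $q=\lfloor n^{1/3}\rfloor$. Let $\Pi=[q]\times[2q^2]$, and let $\Lambda$ be the set of lines $y=ax+b$ with $a\in[q]$ and $b\in[q^2]$. Let $E\subseteq\Pi\times\Lambda$ be the set of incident pairs. Each line contains $q$ points of $\Pi$, so
\[
|\Pi|+|\Lambda|=3q^3,\qquad|E|=q^4.
\]
The following lemma is a variant of the bending construction in~\cite{FPS24}.

\begin{lemma}\label{lem:bend}
For every $\sigma:E\to\{+,-,0\}$, there is an arrangement $\cP_\sigma$ of $n$ pseudolines, $q^3$ of which are labeled by $\Lambda$, such that $s_p(\ell)=\sigma(p,\ell)$ for all $(p,\ell)\in E$. If $\sigma$ has no zeros, then $\cP_\sigma$ can be chosen to be uniform, with no point of $\Pi$ on any pseudoline.
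\end{lemma}
\begin{proof}
Identify the signs with $1,-1,0$. For the line $\ell$ given by $y=ax+b$, set
\[
f_\ell(x)=ax+b-\tfrac18\,\sigma\big((x,ax+b),\ell\big)\qquad\text{for }x\in[q].
\]
Interpolate linearly between consecutive integers. Extend $f_\ell$ beyond $[1,q]$ on both sides with slope $a+b/(4q^2)$. These functions give the prescribed signs, and every slope of $f_\ell$ is within $1/4$ of $a$.

Let $\ell'$ be another line, with parameters $a',b'$. If $a>a'$, then all slopes of $f_\ell-f_{\ell'}$ are at least $1/2$. If $a=a'$ and $b>b'$, then $f_\ell-f_{\ell'}$ is at least $3/4$ on $[1,q]$, and it has a constant positive slope outside this interval. In either case it has exactly one zero, and it changes sign there. Complete the arrangement with $n-q^3$ straight lines whose slopes are distinct integers greater than $q$. Comparing slopes shows that each of them crosses every other curve exactly once.

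Finally, suppose that $\sigma$ has no zeros. Translate the curves vertically, one at a time and by less than $1/8$, so that each avoids $\Pi$ and the crossing points of the curves already translated. Only finitely many translations are forbidden at each step. The prescribed signs are unchanged. So is the argument of the previous paragraph, with $1/2$ in place of $3/4$.
\end{proof}

\begin{theorem}[Warren~\cite{War68}]\label{thm:warren}
Let $M\ge N$. Any $M$ real polynomials of degree at most $2$ in $N$ variables attain at most $(8eM/N)^N$ sign vectors in $\{+,-\}^M$.
\end{theorem}

We apply this theorem only to the entries in $E$, as is done for partial matrices in~\cite{FHV26}. This avoids the loss of a logarithmic factor.

\medskip\noindent{\bf Proof of Theorem~\ref{thm:lower}:}
Let $d$ be the largest value of $\minrank(\mat(\cC_2(\cP_\sigma)))$ over the uniform arrangements $\cP_\sigma$ with $\sigma\in\{+,-\}^E$. For every such $\sigma$, the covectors of the points of $\Pi$ are topes of $\cP_\sigma$. So there are vectors $\alpha_p,\beta_\ell\in\R^d$, for $p\in\Pi$ and $\ell\in\Lambda$, with
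\[
\sgn\langle\alpha_p,\beta_\ell\rangle=\sigma(p,\ell)\qquad\text{for all }(p,\ell)\in E.
\]
These inner products are $M=q^4$ quadratic polynomials in $N=3q^3d$ variables, and they attain all $2^M$ sign vectors. Put $z=M/N=q/(3d)$. If $z\ge8$, then Theorem~\ref{thm:warren} gives $2^z\le8ez$, which is false in this range. Hence $z<8$, and $d>q/24$.\qed

\section{Support rank}

For Theorem~\ref{thm:support}, we need two more known results.

\begin{theorem}[\cite{CEG90,Sze97}]\label{thm:st}
The number of incidences between $m$ distinct points and $m'$ pseudolines of an arrangement is $O((mm')^{2/3}+m+m')$.
\end{theorem}

\begin{theorem}[R\'onyai, Babai and Ganapathy~\cite{RBG01}]\label{thm:rbg}
Any $M$ polynomials of degree at most $2$ in $N$ variables over a field attain at most $\binom{2M+N}N$ zero-nonzero patterns.
\end{theorem}

The \emph{zero graph} of a pattern is the bipartite graph on its rows and columns whose edges are the zero entries. The next lemma uses the greedy choice of generic vectors that is familiar from orthogonal representations of graphs~\cite{LSS89}.

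\begin{lemma}\label{lem:degenerate}
Suppose that the vertices of the zero graph of $S$ can be ordered so that each has at most $\delta$ earlier neighbors. Then $S$ has support rank at most $2\delta+1$.
\end{lemma}
\begin{proof}
We assign vectors in $\R^{2\delta+1}$ to the vertices in this order, maintaining two conditions:
\begin{enumerate}
\item vectors on opposite sides are orthogonal exactly when their vertices are adjacent;
\item any $\delta+1$ or fewer vertices on the same side have linearly independent vectors.
\end{enumerate}
Let $v$ be the next vertex. Let $W$ be the orthogonal complement of the vectors of its earlier neighbors, so that $\dim W\ge\delta+1$.

Consider an earlier vertex on the opposite side that is not adjacent to $v$. By condition 2, its vector is outside the span of the earlier neighbors of $v$. So it is orthogonal to only a proper subspace of $W$. Next, consider at most $\delta$ earlier vertices on the same side as $v$. Their span meets $W$ in a proper subspace, since its dimension is at most $\delta$.

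Give $v$ a vector of $W$ that lies outside these finitely many proper subspaces. Both conditions are preserved. At the end, the inner products form a matrix with the required zeros.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:support}:}
Choose one point for each covector of $\cP$. The zero graph of $\mat(\cL(\cP))$ is the incidence graph of these points with the pseudolines. For $m'\le n$, we have
\[
(mm')^{2/3}\le n^{1/3}\,m^{2/3}(m')^{1/3}\le n^{1/3}(m+m').
\]
So by Theorem~\ref{thm:st}, every nonempty subgraph has a vertex of degree $O(n^{1/3})$. Remove such vertices one at a time, and reverse the order of removal. Lemma~\ref{lem:degenerate} then gives support rank $O(n^{1/3})$.

For the lower bound, let $d$ be the largest support rank of $\mat(\cL(\cP_\sigma))$ over $\sigma\in\{+,0\}^E$. As in Section~\ref{sec:lower}, we get $M=q^4$ quadratic polynomials in $N=3q^3d$ variables, and they attain all $2^M$ zero-nonzero patterns. With $z=M/N$, Theorem~\ref{thm:rbg} gives
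\[
2^M\le\binom{2M+N}{N}\le\big(e(2z+1)\big)^N.
\]
Thus $2^z\le e(2z+1)$, which forces $z<5$. Hence $d>q/15$.\qed

\section{Open problems}

Our results suggest several further questions.
\begin{enumerate}
\item Is the factor $(\log n)^{1/3}$ in Theorem~\ref{thm:upper} necessary? In our proof it comes only from the number of depths in Lemma~\ref{lem:order}.

\item Theorem~\ref{thm:lower} is proved by counting. Is there an explicit family of uniform pseudoline arrangements with minimum rank $n^{1/3-o(1)}$?

\item What is the minimum rank for an arrangement drawn uniformly at random from all uniform arrangements of $n$ pseudolines?

\item For fixed $r\ge4$, what is the growth exponent of the largest minimum rank of the covector matrix of an oriented matroid of rank $r$ on $n$ elements? The proof of Lemma~\ref{lem:order} relies on the fact that two pseudolines meet over a single point of the $x$-axis, and we do not know a substitute for this in higher dimensions.
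\end{enumerate}

\end{document}
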